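# Closed-Loop Chance Constraints under Initial State and Variance Interpolation: A Counterexample and a Corrected Tightening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Stochastic Model Predictive Control (SMPC) scheme of Schlüter and Allgöwer for linear systems with i.i.d. Gaussian disturbances. Its main theorem asserts that the chance constraints hold in closed loop. We show that this theorem is false, so it has no simpler proof. On suitable systems of growing dimension, the exactly solved scheme meets a state constraint with probability arbitrarily close to zero. We then give a short proof that the full conclusion holds if the Gaussian quantile in the tightening is replaced by an explicit larger factor and the resulting problem is initially feasible.

## I. Introduction

A predictive controller facing unbounded noise cannot always restart its prediction from the measured state, because that state may be infeasible. Schlüter and Allgöwer [1] let the optimizer interpolate between the measurement and the previous prediction, and they scale the predicted variance accordingly. Their main result [1, Thm. 2] states that the chance constraints hold in closed loop, conditioned on any time at which the measurement was adopted exactly.

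Our aim was a simpler proof of that theorem at full strength. This aim cannot be met, because the theorem is false. We disprove it and prove a corrected version. All statements about [1] refer to the arXiv version of April 2023.

*Related work:* One route to closed-loop guarantees never uses the measurement to initialize the prediction that enters the constraints [2]. Another allows resets [3] or interpolation [4], but uses symmetric convex tubes fixed offline together with a unimodality argument. Neither covers tubes whose size depends on the realized noise.

The closest work to our negative result is also [3], [4]. Both report examples in which schemes with binary resets of the variance miss the prescribed probability, and [4, Sec. IV] explains why conditioning on the last reset fails. We know of no earlier counterexample to the theorem of [1].

Our tools have classical origins. The counterexample turns optional stopping in significance tests [5] into a control problem. The corrected proof follows the error toward a fixed target time, as in [3], using an exponential function familiar from self-normalized processes [6]. Similar logarithmic factors appear in [7].

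*Contribution:* We prove three results for i.i.d. Gaussian noise and individual half-space constraints.

1. With a larger tightening factor and initial feasibility, the conclusion of [1, Thm. 2] holds in full (Theorem 1). The variance interpolation is kept.
2. With the original factor, the conclusion holds one step after a reset. It also holds if the interpolation variables are fixed at the time of the reset (Proposition 2).
3. With the original factor and exact optimization, it can fail two steps after a reset, for every probability level (Theorem 2 and Corollary 1). The same examples show that the leading-order growth of our factor is necessary.

*Notation:* We write $z_k(t)$ for a prediction made at time $t$ for time $t+k$. The standard normal distribution function is $\Phi$. The $\sigma$-algebra $\mathcal F_t$ is generated by $w(0),\dots,w(t-1)$, and $\mathbb P_t$, $\mathbb E_t$ denote conditioning on it.

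## II. Problem Setup

The system is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\tag{1}$$
with deterministic $x(0)$ and independent $w(t)\sim\mathcal N(0,W)$. Each of finitely many constraints has the form
$$c_i^\top x(t)\le d_i\qquad\text{or}\qquad c_i^\top u(t)\le d_i,\tag{2}$$
and should hold with probability at least $\varrho_i\in(0,1)$.

Let $K$ be the LQR gain for weights $Q,R\succ0$, so that $A_K=A+BK$ is Schur stable. Let $V_\infty$ solve $V_\infty=A_KV_\infty A_K^\top+W$. Put $a_i=c_i$ for a state constraint and $a_i=K^\top c_i$ for an input constraint.

## III. Stochastic Model Predictive Control

We recall the scheme [1, Eq. (8)], treating its tightening factors as parameters.

### A. Constraint Tightening

At time $t$, the decision variables are $\xi\in[0,1]$ and $v_0,\dots,v_{N-1}$. They determine the predictions
$$
\begin{aligned}
z_0&=(1-\xi)x(t)+\xi z_1(t-1), & z_{k+1}&=Az_k+Bv_k,\\
V_0&=\xi^2V_1(t-1), & V_{k+1}&=A_KV_kA_K^\top+W.
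\end{aligned}\tag{3}
$$
For $0\le k<N$, the constraints (2) are replaced by
$$c_i^\top z_k\le d_i-\kappa_i\sqrt{a_i^\top V_ka_i}\qquad\text{or}\qquad c_i^\top v_k\le d_i-\kappa_i\sqrt{a_i^\top V_ka_i}.\tag{4}$$
The choice in [1] is $\kappa_i=\Phi^{-1}(\varrho_i)$.

### B. Cost Function

Let $Q_K=Q+K^\top RK$, and let $P$ and $\Sigma_N$ solve $P=A_K^\top PA_K+Q_K$ and $\Sigma_N=A_K\Sigma_NA_K^\top+V_N$. The cost is
$$
\begin{aligned}
J={}&\sum_{k=0}^{N-1}\bigl(\|z_k\|_Q^2+\|v_k\|_R^2+\operatorname{tr}[Q_KV_k]\bigr)\\
&+\xi^2\|x(t)-z_1(t-1)\|_P^2+\|z_N\|_P^2+\operatorname{tr}[Q_K\Sigma_N].
\end{aligned}\tag{5}
$$

### C. Terminal Constraints

The terminal set $\mathcal Z_F$ is closed and satisfies $A_K\mathcal Z_F\subseteq\mathcal Z_F$. For each $z\in\mathcal Z_F$, the pair $(z,Kz)$ satisfies (4) for every variance $0\preceq V\preceq V_\infty$. If all $\kappa_i\ge0$, it suffices to check $V=V_\infty$.

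### D. SMPC Scheme

The controller minimizes (5) subject to (3), (4) and $z_N\in\mathcal Z_F$. It then applies
$$u(t)=v_0(t)+Ke(t),\qquad e(t)=x(t)-z_0(t).$$
Decisions at time $t$ are $\mathcal F_t$-measurable. The initialization is $z_1(-1)=x(0)$ and $V_1(-1)=0$. Then $\xi(0)$ has no effect, and we take $\xi(0)=0$ as in [1].

The property in question is the following.

> **(CC)** For all $T\ge t_0\ge0$ and all $i$, on the event $\{\xi(t_0)=0\}$,
> $$\mathbb P_{t_0}(\text{constraint } i \text{ of (2) holds at time } T)\ge\varrho_i.$$

Averaging (CC) gives the same bound conditioned only on $x(t_0)$ and $\xi(t_0)=0$. This is what [1, Thm. 2] asserts for $\kappa_i=\Phi^{-1}(\varrho_i)$. Our counterexample uses $t_0=0$, where the two formulations coincide.

## IV. Theoretical Guarantees

Recursive feasibility does not depend on the choice of factors. We repeat the standard argument, also used for [1, Thm. 1].

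**Proposition 1.** *If the problem is feasible at $t=0$, it is feasible at all times, and $V_k(t)\preceq V_\infty$ for all $k$ and $t$.*

*Proof.* Both variance updates in (3) preserve the bound $V\preceq V_\infty$. Given a feasible solution at time $t$, choose $\xi=1$ at time $t+1$, shift the inputs, and append $Kz_N(t)$. The properties of $\mathcal Z_F$ make this candidate feasible. ∎

### A. Chance Constraint Satisfaction in Closed Loop

Write $V(t)=V_0(t)$. Equations (1) and (3) give
$$
\begin{aligned}
e(t+1)&=\xi(t+1)\bigl(A_Ke(t)+w(t)\bigr),\\
V(t+1)&=\xi(t+1)^2\bigl(A_KV(t)A_K^\top+W\bigr).
\end{aligned}\tag{6}
$$
By (4) with $k=0$, a violation of constraint $i$ at time $T$ implies
$$a_i^\top e(T)>\kappa_i\sqrt{a_i^\top V(T)a_i}.\tag{7}$$
Since $\xi$ depends on the noise, $V(T)$ is a random matrix and $e(T)$ need not be Gaussian. We therefore bound the probability of (7) directly.

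For a vector $a$, define
$$s_k^2=a^\top A_K^kW(A_K^k)^\top a,\qquad \tau_k=\sum_{j<k}s_j^2,\qquad \gamma(a)=\frac{a^\top V_\infty a}{\tau_*},$$
where $\tau_*$ is the first nonzero $\tau_k$. Put $\gamma(a)=1$ if there is none. Note that $\tau_k\uparrow a^\top V_\infty a$. If $a^\top Wa>0$, then $\gamma(a)$ is the ratio of the stationary variance to the one-step variance in direction $a$.

Fix $T\ge t_0$ and put $n=T-t_0$. With $k$ steps left until $T$, let
$$m_k=a^\top A_K^ke(T-k),\qquad r_k=a^\top A_K^kV(T-k)(A_K^k)^\top a.$$
On $\{\xi(t_0)=0\}$, the system (6) reduces to the scalar recursion
$$m_k=\xi(T-k)(m_{k+1}+g_k),\qquad r_k=\xi(T-k)^2(r_{k+1}+s_k^2),\qquad m_n=r_n=0.\tag{8}$$
Here $g_k=a^\top A_K^kw(T-k-1)\sim\mathcal N(0,s_k^2)$ is independent of $\mathcal F_{T-k-1}$.

**Lemma 1.** *Let each $\xi(t)\in[0,1]$ in (6) be $\mathcal F_t$-measurable. For every $a$, every $T\ge t_0$ and every $\kappa>\sqrt2$, on $\{\xi(t_0)=0\}$,*
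$$\mathbb P_{t_0}\Bigl(|a^\top e(T)|>\kappa\sqrt{a^\top V(T)a}\Bigr)\le\bigl(2+\ln\gamma(a)\bigr)\,\mathrm e^{-(\kappa-\sqrt2)^2/2}.$$

*Proof.* For $\delta,\eta>0$, put
$$D_k=(1+2\delta)r_k+\delta\tau_k+\eta,\qquad U_k=\exp\frac{m_k^2}{2D_k}.$$
By (8), $U_k$ is nondecreasing in $\xi(T-k)$. Replacing that variable by $1$ gives
$$U_k\le\exp\frac{(m_{k+1}+g_k)^2}{2\bigl(D_{k+1}+(1+\delta)s_k^2\bigr)}.$$
For $g\sim\mathcal N(0,s^2)$ and $D>0$, completing the square yields
$$\mathbb E\exp\frac{(m+g)^2}{2(D+s^2)}=\sqrt{1+s^2/D}\;\exp\frac{m^2}{2D}.$$
Apply this with $D=D_{k+1}+\delta s_k^2$, and set $\alpha_k=\delta s_k^2/D\in[0,1)$. Using $1+y\le\mathrm e^y$ and then the weighted AM–GM inequality,
$$
\mathbb E_{T-k-1}U_k\le\sqrt{1+\alpha_k/\delta}\;U_{k+1}^{1-\alpha_k}
\le\bigl(\mathrm e^{1/(2\delta)}\bigr)^{\alpha_k}U_{k+1}^{1-\alpha_k}
\le U_{k+1}+\alpha_k\mathrm e^{1/(2\delta)}.
$$

If $s_k=0$, then $\alpha_k=0$. Otherwise $\alpha_k\le s_k^2/\tau_{k+1}=1-\tau_k/\tau_{k+1}$. The first such bound equals $1$, and each later one is at most $\ln(\tau_{k+1}/\tau_k)$. Hence $\sum_k\alpha_k\le1+\ln\gamma(a)$. Since $U_n=1$, we obtain
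$$\mathbb E_{t_0}U_0\le\bigl(2+\ln\gamma(a)\bigr)\,\mathrm e^{1/(2\delta)}.$$

As $D_0\le(1+2\delta)(r_0+\eta)$, Markov's inequality gives
$$\mathbb P_{t_0}\bigl(m_0^2>\kappa^2(r_0+\eta)\bigr)\le\bigl(2+\ln\gamma(a)\bigr)\exp\Bigl(\frac1{2\delta}-\frac{\kappa^2}{2(1+2\delta)}\Bigr).$$
Choose $2\delta=\sqrt2/(\kappa-\sqrt2)$, which makes the exponent $-(\kappa-\sqrt2)^2/2$, and let $\eta\downarrow0$. ∎

The corrected theorem follows at once.

**Theorem 1.** *Let $\kappa_i\ge\kappa^\star(\varrho_i,\gamma(a_i))$ for all $i$, where*
$$\kappa^\star(\varrho,\gamma)=\sqrt2+\sqrt{2\ln\frac{2+\ln\gamma}{1-\varrho}}.\tag{9}$$
*If the problem with these factors is feasible at $t=0$, then (CC) holds.*

*Proof.* The closed loop is well defined by Proposition 1. A violation implies (7), whose conditional probability is at most $1-\varrho_i$ by Lemma 1. ∎

**Remark 1.** The proof does not use optimality, so it covers any cost and any solver that returns feasible points. The price is a tighter feasible region, and the factor is conservative for moderate parameters. For example, $\kappa^\star(0.9,10)\approx4.16$, whereas $\Phi^{-1}(0.9)\approx1.28$.

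### B. Guarantees for the Original Tightening

**Proposition 2.** *Assume initial feasibility. Fix a constraint with level $\varrho$, direction $a$ and factor $\kappa=\Phi^{-1}(\varrho)$. On $\{\xi(t_0)=0\}$, its $\mathbb P_{t_0}$-probability of holding at time $T\ge t_0$ is at least*

*(a) $\varrho$, if $\xi(t_0+1),\dots,\xi(T-1)$ are $\mathcal F_{t_0}$-measurable, in particular if $T\le t_0+1$;*

*(b) $\varrho-\frac{\theta}{2\pi}\mathrm e^{-\kappa^2/2}$ with $\theta=\arctan(s_1/s_0)$, if $T=t_0+2$, $\varrho\ge\frac12$ and $s_0,s_1>0$.*

*Proof.* Let $\lambda_0=1$ and $\lambda_k=\xi(T-1)\cdots\xi(T-k)$. Inequality (7) forces $\xi(T)>0$. Unrolling (8) and cancelling $\xi(T)$ turns it into
$$\sum_{k<n}\lambda_kg_k>\kappa\Bigl(\sum_{k<n}\lambda_k^2s_k^2\Bigr)^{1/2}.\tag{10}$$
In case (a), the left side is conditionally a centered Gaussian whose variance is the sum on the right. Thus (10) has probability $1-\varrho$, or $0$ if that variance vanishes.

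In case (b), the vector $Y=(g_0/s_0,g_1/s_1)$ is standard normal. As $\xi$ ranges over $[0,1]$, the unit vectors $h_\xi$ along $(s_0,\xi s_1)$ sweep a sector of angle $\theta$. Inequality (10) implies $\max_\xi h_\xi^\top Y>\kappa$.

Inside the sector, this maximum is $\|Y\|$, which contributes probability $\frac\theta{2\pi}\mathrm e^{-\kappa^2/2}$. In each of the two adjacent right-angled sectors, the maximum is attained at the nearer endpoint, which contributes $\frac12(1-\Phi(\kappa))$. Elsewhere it is nonpositive. Hence, for $\kappa\ge0$,
$$\mathbb P\Bigl(\max_{\xi\in[0,1]}h_\xi^\top Y>\kappa\Bigr)=1-\Phi(\kappa)+\frac\theta{2\pi}\mathrm e^{-\kappa^2/2}.\tag{11}$$
This proves (b). ∎

Formula (11) is a planar case of the classical chi-bar-squared distribution [8].

## V. Counterexample

We now show that the optimizer does exploit its freedom in $\xi$. Let $S_j$ denote the partial sums of independent standard normal variables.

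**Theorem 2.** *Let $n\ge2$, $\kappa\in\mathbb R$ and $\varepsilon>0$. There is an initially feasible instance with $n+2$ states, one input, horizon $N=n+1$, matrices $W,Q,R\succ0$, and a single constraint $c^\top x\le d$ with factor $\kappa$ and $\gamma(c)=n+1$, such that every measurable choice of global minimizers gives*
$$\mathbb P\bigl(c^\top x(n)\le d\bigr)\le\mathbb P\Bigl(\max_{1\le j\le n}S_j/\sqrt j\le\kappa\Bigr)+\varepsilon.\tag{12}$$
*If $n=2$ and $\kappa\ge0$, the instance can be chosen so that also*
$$\mathbb P\bigl(c^\top x(2)\le d\bigr)\le\Phi(\kappa)-\tfrac18\mathrm e^{-\kappa^2/2}+\varepsilon.\tag{13}$$

### A. The System

A large pulse travels along a noisy delay line and reaches the constrained output at time $n$. The controller must offset it with an expensive input. It therefore picks the $\xi$ that makes the required input look smallest.

Denote the standard basis of $\mathbb R^{n+2}$ by $b,f_0,\dots,f_n$, and set
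$$Ab=Af_0=0,\qquad Af_j=f_{j-1}\quad(1\le j\le n),\qquad B=b,\qquad c=b+f_0,$$
$$W=\operatorname{diag}(\tfrac12,\tfrac12,1,\dots,1),\qquad Q=I,\qquad N=n+1.$$
With parameters $M,R>0$ to be chosen later, let
$$d=2nM+|\kappa|\sqrt{n+1}+2,\qquad x(0)=2d\,f_n,\qquad \mathcal Z_F=\{z:\|z\|\le1\}.$$

We have $\|A\|=1$, $A^N=0$ and $b^\top A=0$. The solution of $P=A^\top PA+I$ satisfies $Pb=b$, so $B^\top PA=0$. It therefore solves the Riccati equation, and the LQR gain is $K=0$ for every $R$.

In direction $c$, we have $s_0=\dots=s_n=1$ and $s_k=0$ for $k>n$. Thus $\gamma(c)=c^\top V_\infty c=n+1$. The terminal set is invariant because $\|A\|=1$, and it satisfies the tightened constraint because $\|c\|+|\kappa|\sqrt{n+1}<d$.

### B. Constraint Violation in Closed Loop

*Proof of Theorem 2.*

*Step 1: Eliminating the inputs.* For $1\le k\le N$, we have $z_k=A^kz_0+v_{k-1}b$, and the two summands are orthogonal. Also $z_N=v_nb$ and $b^\top Pb=1$. The cost (5) therefore splits as
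$$J=(R+1)\sum_{k=0}^nv_k^2+F_t(\xi),\tag{14}$$
where $F_t\ge0$ is the value of (5) at $v=0$. Its formula does not involve $R$. Put
$$G_k=c^\top A^kz_0+\kappa\sqrt{c^\top V_kc}-d.$$
The constraints (4) read $G_0\le0$ and $v_{k-1}\le-G_k$ for $1\le k\le n$. For fixed $\xi$ with $G_0\le0$, the optimal inputs are $v_{k-1}=-\max\{G_k,0\}$ and $v_n=0$. They give $z_N=0\in\mathcal Z_F$.

*Step 2: Only one constraint is active.* Work on the event
$$\Omega_M=\{\|w(t)\|\le M\text{ for }0\le t<n\}.$$
We show by induction that, for $0\le t<n$, both $x(t)$ and $z_1(t-1)$ lie within distance $tM$ of $2d\,f_{n-t}$. This holds at $t=0$.

If it holds at time $t$, then $z_0$ lies in the same ball for every $\xi$. The number $c^\top A^kf_{n-t}$ equals $1$ for $k=n-t$ and $0$ otherwise. Moreover, $c^\top V_kc\le n+1$. The choice of $d$ then gives
$$G_{n-t}\ge2,\qquad G_k\le-2\quad(k\ne n-t).$$
So every $\xi\in[0,1]$ is feasible, and the only nonzero optimal input is $v_{n-t-1}=-G_{n-t}$. At $t=0$, this proves initial feasibility. For $t<n-1$, it gives $u(t)=0$. Hence $x(t+1)=Ax(t)+w(t)$ and $z_1(t)=Az_0(t)$, which completes the induction.

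*Step 3: The optimizer nearly minimizes the planned input.* Write $H_t(\xi)>0$ for $G_{n-t}$ at time $t$, and put $H_t^*=H_t(\xi(t))$. By Step 2 and $V_k\preceq V_\infty$, we have $0\le F_t\le C$ on $\Omega_M$, where $C$ depends only on $n$, $M$ and $\kappa$.

Optimality in (14) gives $(H_t^*)^2\le H_t(\xi)^2+C/(R+1)$. With $\eta=\sqrt{C/(R+1)}$, it follows that
$$H_t^*\le H_t(\xi)+\eta\qquad\text{for all }\xi\in[0,1].\tag{15}$$
By (3), the endpoint values are
$$H_t(0)=c^\top A^{n-t}x(t)+\kappa\sqrt{n-t}-d,\qquad H_t(1)=H_{t-1}^*\quad(t\ge1).$$
Fix $1\le j\le n$. Use (15) with $\xi=0$ at time $n-j$, and with $\xi=1$ at every later time up to $n-1$. This yields
$$-u(n-1)=H_{n-1}^*\le c^\top A^jx(n-j)+\kappa\sqrt j-d+n\eta.\tag{16}$$

*Step 4: The resulting state.* The variables $g_k=c^\top A^kw(n-1-k)$, $0\le k<n$, are independent and standard normal. With $S_j=g_0+\dots+g_{j-1}$, the dynamics give
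$$c^\top x(n)=c^\top A^jx(n-j)+S_j+u(n-1).\tag{17}$$
By (16) and (17), on $\Omega_M$ we have $c^\top x(n)-d\ge S_j-\kappa\sqrt j-n\eta$ for every $j$. Therefore
$$\mathbb P\bigl(c^\top x(n)\le d\bigr)\le\mathbb P(\Omega_M^c)+\mathbb P\bigl(S_j\le\kappa\sqrt j+n\eta\text{ for all }1\le j\le n\bigr).$$
First choose $M$ with $\mathbb P(\Omega_M^c)\le\varepsilon/2$. As $R\to\infty$, we have $\eta\downarrow0$, and the last probability decreases to the one on the right of (12). Thus (12) holds for all large $R$.

For $n=2$, we have $z_0=x(1)-\xi w(0)$ at time $1$, so
$$H_1(\xi)=c^\top Ax(1)-\xi g_1+\kappa\sqrt{1+\xi^2}-d.$$
On $\Omega_M$, inequality (15) and identity (17) with $j=1$ give
$$c^\top x(2)-d\ge\max_{\xi\in[0,1]}\Bigl(g_0+\xi g_1-\kappa\sqrt{1+\xi^2}\Bigr)-\eta.$$
The same limit and (11) with $\theta=\pi/4$ prove (13). ∎

**Remark 2.** The example also works if (5) is replaced by the conditional expected cost [1, Eq. (7)], for which (14) holds with $F_t$ constant in $\xi$. It works as well if $P$ solves the transposed Lyapunov equation, as the notation of [1] literally reads, since $b^\top Pb=1$ in both cases.

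### C. Consequences

We use one external result, a consequence of the Darling–Erdős theorem [9]. For partial sums of independent standard normal variables,
$$\frac{\max_{1\le j\le n}S_j/\sqrt j}{\sqrt{2\ln\ln n}}\to1\quad\text{in probability as }n\to\infty.\tag{18}$$

**Corollary 1.** *Fix $\varrho\in(0,1)$, and let the scheme be solved to global optimality.*

*(a) With $\kappa=\Phi^{-1}(\varrho)$, property (CC) fails at $t_0=0$, $T=2$ for a system with four states. Hence [1, Thm. 2] is false.*

*(b) With the same factor, the satisfaction probability can be made arbitrarily small by increasing the dimension and the horizon.*

*(c) If a factor $\kappa(\varrho,\gamma)$, depending only on $\varrho$ and $\gamma$, ensures (CC) for all initially feasible instances, then along integer values of $\gamma$,*
$$\liminf_{\gamma\to\infty}\frac{\kappa(\varrho,\gamma)}{\kappa^\star(\varrho,\gamma)}\ge1.$$

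*Proof.* For (a), we have $\mathbb P(S_1\le\kappa,\ S_2\le\kappa\sqrt2)<\mathbb P(S_1\le\kappa)=\varrho$. Apply (12) with $n=2$ and small $\varepsilon$.

Part (b) follows from (12) and (18).

For (c), letting $\varepsilon\downarrow0$ in (12) shows that
$$\mathbb P\Bigl(\max_{1\le j\le n}S_j/\sqrt j\le\kappa(\varrho,n+1)\Bigr)\ge\varrho\qquad\text{for all }n\ge2.$$
By (18), $\liminf_n\kappa(\varrho,n+1)/\sqrt{2\ln\ln n}\ge1$. By (9), $\kappa^\star(\varrho,n+1)/\sqrt{2\ln\ln n}\to1$. ∎

At the level $\varrho=0.9$ used in the simulations of [1], the bound (13) is about $0.845+\varepsilon$. It also shows that Proposition 2(b) is sharp when $s_0=s_1$.

**Remark 3.** The argument in [1] breaks in three places. The proof of its Lemma 1 treats the closed-loop error as Gaussian, although $\xi$ depends on the noise. The proof of its Theorem 2 draws a one-sided bound from that two-sided lemma. It also uses the margin of the earlier prediction $V_{T-t_0}(t_0)$, whereas (4) enforces only the margin of the possibly smaller $V_0(T)$.

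## VI. Conclusion

With the Gaussian quantile as tightening factor, optimizing the interpolation of state and variance does not preserve chance constraints in closed loop. The optimizer can select the part of the noise history that makes the constraint cheapest to meet. Under i.i.d. Gaussian noise and initial feasibility, the factor (9) restores the guarantee after every reset while keeping tubes of variable size. Its leading-order growth $\sqrt{2\ln\ln\gamma}$ cannot be reduced by any factor that depends only on $\varrho$ and $\gamma$.

We have not determined the smallest valid factor for moderate $\gamma$, and we make no claim about the average-cost bound in [1, Thm. 3].
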